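# A Complexity Dichotomy for Node-Weighted Subgraph Packing in Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix a finite family $\mathcal G$ of connected graphs. Given a graph with node weights of arbitrary sign, one looks for node-disjoint copies of members of $\mathcal G$ that cover a set of maximum weight. Babenko and Gusakov showed that for the stars $K_{1,1},\dots,K_{1,T}$ this problem is polynomial if $T=2$ and NP-hard if $T\ge3$.

We determine its complexity for every finite family of connected graphs. After redundant members are removed, there are two nontrivial tractable types. The first consists of an edge together with any factor-critical graphs and one-blade propellers. The second consists of the paths on 3, 4, and 5 nodes together with any big suns. Both types admit strongly polynomial algorithms. Every other family except $\{K_1\}$ gives a strongly NP-hard problem.

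**1998 ACM Subject Classification** G.2.2 Graph algorithms, F.2.2 Computations on discrete structures

**Keywords and phrases** generalized matchings, weighted packings, complexity dichotomy, matroids, path factors.

## 1 Introduction

### 1.1 Preliminaries

Let $\mathcal G$ be a fixed nonempty finite family of connected simple graphs. A *packing* in a graph $G$ is a collection of node-disjoint subgraphs, called *pieces*, each isomorphic to a member of $\mathcal G$. Pieces need not be induced. A packing that covers all nodes is a *factor*, and a graph that has one is *factorable*. The *node-weighted $\mathcal G$-packing problem* asks, given $G$ and $w\colon VG\to\mathbb Q$, for a packing whose covered nodes have maximum total weight.

The basic question about generalized matchings is which families are tractable. It has mostly been studied for unit weights. A single connected graph with at least three nodes gives an NP-hard problem [14]. Polynomial cases include sequential stars [10], an edge with factor-critical graphs [5, 9], suitable families of propellers [16, 17], and paths with at least three nodes [8, 12]. Loebl and Poljak [17] classified the families $\{K_2,H\}$, and Janata [11] studied larger families whose coverable sets form a matroid. We are not aware of a classification of all finite families, for unit weights or for general node weights.

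Babenko and Gusakov [3] found that negative weights move the boundary of tractability. With non-negative weights, packing the stars $K_{1,1},\dots,K_{1,T}$ is polynomial for every $T$. With arbitrary weights it remains polynomial for $T=2$ but is NP-hard for $T\ge3$. We locate this boundary for all finite families of connected graphs.

▶ **Definition 1.** A graph is *critical* (factor-critical) if deleting any one node leaves a graph with a perfect matching. In particular, $K_1$ is critical.

A *1-propeller* consists of a critical graph (the *blade*), a *center* adjacent to one or more nodes of the blade, and a *leaf* adjacent only to the center.

A *big sun* is obtained from a critical graph with at least three nodes (the *core*) by attaching a new leaf to each node. A *sun* is $K_1$, $K_2$, or a big sun.

Let $P_t$ be the path on $t$ nodes, and let $k$ be the largest number of nodes in a member of $\mathcal G$. We use three classical results.

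- **Gallai–Edmonds** [18]. In any graph $G$ one can find, in polynomial time, a set $A$ such that every component of $G-A$ is critical or has a perfect matching, and the nodes of $A$ can be assigned distinct adjacent critical components.
- **Mendelsohn–Dulmage** [18]. For matchings $\mu_1,\mu_2$ in a bipartite graph, $\mu_1\cup\mu_2$ contains a matching that covers the left nodes of $\mu_1$ and the right nodes of $\mu_2$.
- **Kaneko** [12]. A graph $G$ has a $\{P_3,P_4,P_5\}$-factor if and only if, for each $S\subseteq VG$, at most $2|S|$ components of $G-S$ are suns.

### 1.2 Our Contribution

Call $\mathcal G$ *reduced* if no member has a factor formed by the other members. Removing such a member does not change the problem, so it suffices to consider reduced families.

▶ **Theorem 2.** *Let $\mathcal G$ be a reduced nonempty finite family of connected graphs. The node-weighted $\mathcal G$-packing problem with weights of arbitrary sign is solvable in strongly polynomial time in the following cases:*

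*(i) $\mathcal G=\{K_1\}$;*

*(ii) $K_2\in\mathcal G$, and every other member is critical or a 1-propeller;*

*(iii) $P_3,P_4,P_5\in\mathcal G$, and every other member is a big sun.*

*In all other cases it is strongly NP-hard.*

For example, unless P = NP, exactly four such families consisting of bipartite graphs are tractable: $\{K_1\}$, $\{K_2\}$, $\{K_2,P_3\}$, and $\{P_3,P_4,P_5\}$. The third is the family of 2-stars from [3].

Case (i) is trivial. Section 2 proves hardness: we show that every gadget of a certain kind defines a matroid unless the problem is hard, and deduce the structure of $\mathcal G$ from this. Section 3 reduces case (ii) to weighted matching. Section 4 establishes an auxiliary exchange property, which Section 5 uses to solve case (iii).

The algorithm for case (iii) takes $n^{O(k)}$ time on $n$-node graphs, with a large exponent. Negative weights are essential for the hardness part, so the theorem does not classify the unit-weight problem.

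## 2 Hardness

▶ **Theorem 3.** *If $\mathcal G$ is reduced, $K_1\notin\mathcal G$, and the problem is not strongly NP-hard, then $\mathcal G$ is of type (ii) or (iii).*

These hypotheses hold throughout the section. Both reductions below start from the NP-complete *3-dimensional matching* problem [13]: given three disjoint $n$-element sets and triples with one element from each, decide whether $n$ of the triples are disjoint. In our constructions every node is *required* or *optional*. A packing is *feasible* if it covers all required nodes.

### 2.1 Branches

A *branch* is a connected graph with a nonempty set of attachment nodes. To *hang* it at a node $q$ means to join $q$ to these nodes. Thus every component of $G-q$ adjacent to $q$ is a branch at $q$. Paths used as branches are attached by one end.

A connected graph is *heavy* if it is not factorable. Let $\kappa$ be the maximum number of heavy components of $G-q$, over all factorable $G$ and $q\in VG$. A smallest member of $\mathcal G$ shows that $\kappa\ge1$.

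▶ **Lemma 4.** $\kappa\le2$.

**Proof.** Suppose a factorable graph $G$ has heavy branches $B_1,B_2,B_3$ at $q$. Represent each element of the $i$-th set by a required copy of $B_i$. Represent each triple by an optional copy of $G-B_1-B_2-B_3$, and hang the branches of its three elements at its copy of $q$.

Each required branch needs a covered copy of $q$ next to it. Hence a feasible packing covering at most $n$ copies of $q$ exists if and only if there are $n$ disjoint triples. Give weight $n+1$ to required nodes, $-1$ to copies of $q$, and $0$ to the rest. This proves strong NP-hardness, a contradiction. ◀

The definition of $\kappa$ gives the following.

**(1)** If a factorable graph $G$ has $\kappa$ heavy branches at $q$, then all other components of $G-q$ are factorable.

Such a $\kappa$-tuple of branches is called *full*, and its entries are called *atoms*.

### 2.2 Connectors and Switches

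A *stock* at $q$ consists of $k$ optional copies of every branch with fewer than $k$ nodes, all hung at $q$. Let $(B_1,\dots,B_\kappa)$ be full. A *connector for $B_1$* consists of an optional node $q$ (the *hub*), a stock at $q$, and, if $\kappa=2$, a required copy of $B_2$ (the *partner*) hung at $q$.

A connector has a feasible packing both by itself and after a required copy of $B_1$ is hung at its hub. Indeed, take a factor witnessing fullness, and let the stock supply the missing parts of the piece through $q$.

A *gadget* is a graph $Q$ together with a set $E$ of connectors whose hubs are joined to some nodes of $Q$. The connectors may come from different full tuples. A set $U\subseteq E$ *suffices* if $Q$ together with the connectors in $U$ has a feasible packing. Supersets of sufficient sets suffice.

The next lemma follows Feder's principle [7] that a failure of exchange causes hardness. The stocks serve to exclude unintended pieces.

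▶ **Lemma 5.** *If $E$ suffices, then the sufficient sets are the spanning sets of a matroid on $E$.*

**Proof.** First consider any network of disjoint graphs (*cells*) and connectors, with hubs joined to nodes of cells. Assume that every cycle of the cell–connector incidence graph contains at least $k$ connectors. We claim that the network has a feasible packing if and only if each connector can be assigned to at most one adjacent cell so that every cell has a feasible packing with its connectors.

The "if" part is clear. For the converse, take a feasible packing with fewest edges between hubs and cells, and discard pieces lying inside stock branches. Let $\Pi$ be a piece through a hub $q$. Call a branch of $\Pi$ at $q$ *outer* if it lies outside the connector.

A factorable outer branch could be covered by its own factor and replaced in $\Pi$ by an unused stock copy, contradicting minimality. Hence all outer branches are heavy. The union of $\Pi$ and the partner, if any, is factorable. By the definition of $\kappa$, there is thus at most one outer branch. By the assumption on cycles, its attachment nodes lie in one cell. Assigning the connector to this cell proves the claim.

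Now suppose the lemma fails. A nonempty hereditary family is a matroid if the augmentation axiom holds whenever $|I\setminus J|=1$ and $|J\setminus I|=2$ [20, Ch. 39]. Apply this to the complements of sufficient sets. We get a set $U$ and connectors $x,a,b\notin U$ such that $U+x$ and $U+a+b$ suffice, while $U+a$ and $U+b$ do not. Absorb $U$ into $Q$ and keep only the connectors $x,a,b$.

A *wire* is a sequence of $k$ copies of a connector, with a required copy of its atom hung at each two consecutive hubs. These $k-1$ atoms are cells, and each needs a connector. So other cells can take the first or the last connector of the wire, but not both.

For each triple, take a copy of $Q$ whose connectors $a,b,x$ start three wires. Identify the last connectors of the $a$-wires of triples with the same first element. Do the same for $b$-wires and second elements. For each third element, add a required copy of the atom of $x$, hung at the last hubs of the $x$-wires of its triples.

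In a valid assignment, every third element takes the end of some $x$-wire. The corresponding copy of $Q$ must then take both $a$ and $b$, so the $n$ chosen triples are disjoint. Conversely, $n$ disjoint triples give a valid assignment. Thus the problem is NP-hard with weights $0$ and $1$, a contradiction. ◀

Building a spanning set greedily yields:

**(2)** If $X,U_1,\dots,U_r$ all suffice and $r\ge|X|$, then a sufficient set can be formed by picking at most one element from each $U_i$.

To put a *switch* on an optional node $t$, hang at $t$ a stock and required copies of the atoms of a full tuple. Also hang each of these copies at the hub of a new connector for it. If all $\kappa$ connectors are available, the switch has a feasible packing avoiding $t$. If none is available, the switch is *closed*, and it has a feasible packing using $t$.

Given a sufficient set, take the subgraph induced by the nodes of a feasible packing, and delete all closed switches together with their nodes $t$. Call the result the *residue*. It is factorable by (1). If $\kappa=2$ and exactly one connector of a switch is available, then $t$ belongs to the residue and has the other atom as a branch.

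### 2.3 Atoms

▶ **Lemma 6.** *Some path is factorable. If $\kappa=1$, then $K_2\in\mathcal G$.*

**Proof.** We show by induction on $d$ that some member $H$ has a node $z$ such that every edge meeting a node at distance less than $d$ from $z$ is a bridge. This is trivial for $d=0$.

Given $H$ and $z$ for $d$, glue $\kappa k$ copies of $H$ at $z$. Make $z$ required and the other nodes optional. Put a switch on every node at distance $d+1$ from $z$. The connectors of any one copy suffice, so by (2) some set with at most one connector per copy suffices.

In its residue, each copy retains at most one node that was at distance $d+1$. Distinct nodes at distance $d$ in $H$ are nonadjacent and have no common neighbor at distance $d+1$, since otherwise a bridge would lie on a cycle. Hence the piece through $z$ in a factor of the residue has the property for $d+1$.

For $d=k$ we obtain a tree. In a smallest factorable tree all branches are heavy, so its degrees are at most $\kappa$. ◀

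Let $\langle B_1,B_2\rangle$ denote the graph obtained by hanging $B_1$ and $B_2$ at a new node.

▶ **Lemma 7.** *If $\kappa=2$ and $(B_1,B_2)$ is full, then $\langle B_1,B_2\rangle$ is factorable.*

**Proof.** Put $B:=\langle B_1,B_2\rangle$, with new node $q$. Consider all factors of all graphs obtained from $B$ by hanging further branches at $q$. The *depth* of the pair is the least number of nodes of $B$ in the piece through $q$ in such a factor. Depths are at most $k$, so we may take a counterexample of maximum depth.

Let $Y$ be a collection of branches whose addition at $q$ makes $B$ factorable. Take a required copy of $B$ and hang $2|VY|$ optional copies of $Y$ at $q$. On every neighbor of $q$ in these copies put a switch built from $(B_1,B_2)$. By (2), some set with at most one connector per copy suffices.

The component of $q$ in the residue consists of $B$ and branches $Y_1,\dots,Y_j$ at $q$. These branches are factorable by (1). Each $Y_i$ has a single attachment node $t_i$, at which $B_1$ or $B_2$ is a branch.

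Take the least $i$ such that $B$ with $Y_1,\dots,Y_i$ is factorable. By symmetry, let $B_2$ be a branch at $t_i$. Let $C$ be $B$ with $Y_1,\dots,Y_{i-1}$, viewed as a branch with attachment node $q$. Then $(C,B_2)$ is full. Since $C$ is heavy, in every factor considered for this pair the piece through $t_i$ contains $q$. So this pair has greater depth, and therefore $\langle C,B_2\rangle$ is factorable.

Now join two required copies $C,C'$ by the edge $qq'$. Add connectors $a$ for $C$, $b$ for $C'$, and $x$ for the copy of $B_1$ in $C$. The set $\{a,b\}$ suffices. So does $\{x\}$, because what remains splits into $\langle C',B_2\rangle$ and $Y_1,\dots,Y_{i-1}$. With $a$ alone, however, $q$ has three heavy branches $B_1,B_2,C'$. So $\{a\}$ does not suffice, and by symmetry neither does $\{b\}$. This contradicts (2). ◀

▶ **Lemma 8.** *$K_1$ is an atom.*

**Proof.** If $\kappa=1$ or $K_2\notin\mathcal G$, consider the second node of a shortest factorable path. So let $\kappa=2$ and $K_2\in\mathcal G$, and suppose $K_1$ is not an atom. Then deleting a leaf together with its neighbor preserves factorability. Call this *stripping*.

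Take a required atom $B$ with a connector $x$ for it. At each $v\in VB$ start a new path $v,p_1,\dots,p_{2k},t_v$, where the $p_i$ are required and $t_v$ carries a switch. Both $\{x\}$ and the set of all switch connectors suffice. By (2), some set of at most one switch connector suffices.

In its residue, strip all paths whose node $t_v$ was deleted. Since $B$ is heavy, one path remains, and its node $t_v$ has a heavy branch in the switch. A factor omits some edge of this long path, so both sides of that edge are factorable. The side of $B$ contains an odd number of the $p_i$, since otherwise it could be stripped to $B$. Hence the other side can be stripped until $p_{2k}$ is a leaf at $t_v$. This shows that $K_1$ is an atom. ◀

▶ **Lemma 9.** *Let $G$ be factorable, $S\subseteq VG$, and let $\mathcal K$ be a set of heavy components of $G-S$.*

*(a) $|\mathcal K|\le\kappa|S|$.*

*(b) Suppose $\kappa=2$ and each $K\in\mathcal K$ has a node $v_K$ with $K-v_K$ factorable. Let $S'$ be the set of $s\in S$ such that $\langle K,K_1\rangle$ is factorable for some $K\in\mathcal K$ adjacent to $s$, viewed as a branch at $s$. Then $|\mathcal K|\le|S|+|S'|$.*

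**Proof.** Make the nodes of $\mathcal K$ required and the others optional. Put switches on $S$, built from a full tuple containing $K_1$. Their $\kappa|S|$ connectors suffice, so they contain a base $Y$ of the matroid in each gadget below.

(a) Add a connector for $K_1$ at every node of $\mathcal K$. These also suffice, so they contain a base $X$. This base has a connector at each $K$, since otherwise $K$ would be a component of the residue. Hence $|\mathcal K|\le|X|=|Y|$.

(b) Add only one connector $x_K$ for each $K$, at $v_K$. These form a base $X$. Let $y\in Y$ belong to the switch at $s$, and suppose the atom not served by $y$ is $K_1$. For some $K$, the set $X-x_K+y$ is a base. In its residue both $K$ and $K_1$ are heavy branches at $s$, so $s\in S'$ by Lemma 7. Thus a switch outside $S'$ contributes at most one element to $Y$. ◀

▶ **Lemma 10.** *If $K_2\notin\mathcal G$, then $P_3,P_4,P_5\in\mathcal G$.*

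**Proof.** Here $\kappa=2$. Let $P_m$ be a shortest factorable path, so $m\ge3$.

The two gadgets below are required paths, and each hub is joined to a single path node. In the subgraph covered by a feasible packing we may treat the connectors one at a time. If the branch outside the connector is factorable, delete the connector. Otherwise delete its stock, using Lemma 7. The graph remains factorable.

*First, $K_2$ is an atom.* For $m\ge4$, consider the third node of $P_m$. Let $m=3$ and suppose $K_2$ is not an atom. Then $P_4$ is heavy. Take a path $v_1,\dots,v_5$, and at each $v_i$ add a connector $x_i$ for $K_1$ with partner $K_1$. Both $\{x_1,x_2\}$ and $\{x_4,x_5\}$ suffice, so $\{x_2,x_4\}$ or $\{x_2,x_5\}$ does. We get a factorable tree by hanging $K_2$ at some subset of these two nodes. If $K_2$ hangs at $v_2$ or $v_4$, that node has heavy branches $K_1$ and $K_2$. Otherwise the tree is $P_5$ or $P_7$, and $v_3$ has two heavy branches, one of which is $K_2$. Either way we have a contradiction.

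*Second, if $(K_1,D)$ is full, then $\langle K_2,D\rangle$ is factorable.* Take an edge with a connector for $K_2$. At each of its ends add a connector for $K_1$ with partner $D$. By (2), one of the latter two suffices alone, which gives the claim.

Taking $D=P_{m-2}$ shows that $P_{m+1}$ is factorable. So some factorable path has an odd number of nodes. Apply Lemma 9(b) with $S$ the set of its even-numbered nodes. Then $S'\ne\emptyset$, so $P_3$ is factorable. Taking $D=K_1$ and then $D=K_2$ gives $P_4$ and $P_5$. Since $K_1,K_2\notin\mathcal G$, these three paths are members. ◀

### 2.4 Proof of Theorem 3

Let $H\in\mathcal G$. We find a spanning subgraph of $H$ whose components are factorable and have the permitted shapes. Since $\mathcal G$ is reduced, this subgraph must be $H$ itself.

**Case I:** $K_2\in\mathcal G$. Let $A$ be the Gallai–Edmonds set of $H$. Give each $a\in A$ a *first slot*, which accepts any adjacent critical component of $H-A$. If $\kappa=2$, also give it a *second slot*, which accepts such a component $K$ when $\langle K,K_1\rangle$ is factorable.

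By Lemma 9 and Hall's theorem, the heavy critical components can be matched to slots. By Mendelsohn–Dulmage, we may also fill all first slots. Join each $a$ to a node of its first component, and match the rest of that component perfectly. If $a$ has a second component, use it as a blade to obtain a factorable 1-propeller. Every remaining component is factorable and critical, or has a perfect matching.

**Case II:** $K_2\notin\mathcal G$, so Lemma 10 applies. Choose $A$ to maximize the number of sun components of $H-A$ minus $2|A|$. By maximality and Kaneko's theorem, the other components have $\{P_3,P_4,P_5\}$-factors. By maximality again, every $A'\subseteq A$ is adjacent to at least $2|A'|$ suns.

Give each $a\in A$ two slots accepting adjacent suns. By Lemma 9(a), Hall, and Mendelsohn–Dulmage, some matching fills all slots and uses all heavy suns. The unused suns are factorable, and hence big.

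From each sun assigned to $a$, take the whole sun if it is $K_1$ or $K_2$, and otherwise a pendant edge containing a neighbor of $a$. Together with $a$, the two parts form $P_3$, $P_4$, or $P_5$. The rest of a big sun splits into copies of $P_4$ along a perfect matching of the rest of its core. ◀

## 3 Packings of Edges, Critical Graphs, and Propellers

The following argument is due to Cornuéjols, Hartvigsen, and Pulleyblank [5].

▶ **Lemma 11.** *If the nodes of a critical graph $K$ are partitioned into the edges of a matching $\mu$ and critical subgraphs $R_1,\dots,R_j$, then some $K-R_i$ has a perfect matching.*

**Proof.** The number $j$ is odd. If $j\ge3$, take a matching $\mu'$ of $K$ missing only one node, which lies in $R_1$. The paths of $\mu\triangle\mu'$ pair up the other nodes of $\bigcup R_i$. Since $R_2$ has odd size, some path joins it to a different $R_i$. Augment $\mu$ along this path and match the remaining nodes of these two subgraphs internally. This decreases $j$ by two. ◀

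▶ **Theorem 12.** *For families of type (ii), the problem is solvable in strongly polynomial time.*

**Proof.** Let $V_-$ be the set of nodes of negative weight. Let $A$ be the Gallai–Edmonds set of $G-V_-$, and put $S:=A\cup V_-$. Call a critical component $K$ of $G-S$ *needy* if it contains no copy of a member of $\mathcal G$ whose deletion leaves a graph with a perfect matching. Let $p(K)\ge0$ be the least node weight in $K$.

Build an auxiliary graph on the needy components and two slots $s^1,s^2$ for each $s\in S$. Its edges are:

- $Ks^1$, of weight $p(K)$, if $s$ is adjacent to $K$;
- $Ks^2$, of weight $p(K)$, if $K$ contains a copy $D$ of the blade of a 1-propeller in $\mathcal G$ such that $s$ has the edges to $D$ required of the center, and $K-D$ has a perfect matching;
- $s^1s^2$, of weight $-w(s)$, if $s\in V_-$.

This takes polynomial time because $\mathcal G$ is finite. Let $\nu$ be the maximum weight of a matching in this graph. We claim that the optimum equals
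$$w(VG)-\sum_{K\text{ needy}}p(K)+\nu.$$

For the upper bound, take any packing and convert it into a matching $\mu$ and critical *remainders* that avoid $S$:

- A piece $K_2$ is kept.
- A critical piece meeting $S$, or a propeller whose blade or leaf meets $S$, becomes a matching that misses one node, which lies in $S$.
- Any other critical piece is a remainder.
- Any other propeller gives its center–leaf edge, with its blade as a remainder.

Consider a fully covered needy $K$. If $\mu$ joins $K$ to $S$, choose one such edge, ending at $s$, and select $Ks^1$. Otherwise Lemma 11 gives a remainder $R$ such that $K-R$ has a perfect matching. Since $K$ is needy, $R$ is the blade of a piece, with center $c$. If $c$ were in $K$, then $R$, $c$, and the mate of $c$ in that perfect matching would show that $K$ is not needy. So $c\in S$, and we select $Kc^2$.

Also select $s^1s^2$ for each uncovered $s\in V_-$. The selected edges form a matching. Each needy component that is not fully covered loses at least $p(K)$, so the bound follows.

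Conversely, take an optimal auxiliary matching and consider its component–slot edges. Combine them with the Gallai–Edmonds assignment by Mendelsohn–Dulmage. Every previously matched component stays matched, every $s^1$ with $s\in A$ receives a critical component, and no new slot of $V_-$ is used. If $s^2$ is used but $s^1$ is not, move the component to $s^1$.

Join each used $s$ to a node of its first component. If it has a second component, extend this edge to a propeller using the blade there. Match the rest of these components perfectly. In an unassigned needy component, match all nodes except a lightest one. All remaining components have factors. This packing attains the bound. ◀

## 4 Covers by Edges and Gates

Let $\Gamma$ be a graph, possibly with parallel edges, with edge costs $c$. Some disjoint node sets are designated as *gates*. Each gate is spanned by a critical subgraph whose edges, called *inner*, have cost zero. Singleton gates are allowed.

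A *cover* of $U\subseteq V\Gamma$ is a partition of $U$ into edges and gates. Its cost is the total cost of its edges. Let $\pi(U)$ be the minimum cost of a cover, or $\infty$ if there is none.

▶ **Theorem 13.** *Let $ab$ be an edge with neither end in a gate. Let $M$ be cheapest among the covers of $V\Gamma$ that contain $ab$. Then some cheapest cover of $V\Gamma$ differs from $M$ in the use of at most two gates.*

Exchange properties of this kind underlie algorithms for simplex matching [2] and general factors [1, 4, 6, 21]. We prove the version needed here. Only existence matters, so the proof may use $\pi$ freely.

### 4.1 Dual Solutions

A *dual* consists of a laminar family $\mathcal L$ of odd sets, including all singletons, and numbers $y_B$ for $B\in\mathcal L$. Write $y[U]:=\sum_{B\subseteq U}y_B$. We require:

- $y_B\ge0$ whenever $|B|>1$;
- for each edge $uv$, the values of the sets containing exactly one of $u,v$ sum to at most $c(uv)$;
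- $y[B]\le\pi(B)$ for each $B\in\mathcal L$.

A set with $y[B]=\pi(B)$ is *saturated*.

▶ **Lemma 14.** *Every dual satisfies $y[U]\le\pi(U)$ for all $U\subseteq V\Gamma$.*

**Proof.** Delete the nodes outside $U$ and the sets not contained in $U$. This leaves a dual. Fix a cover of $U$.

For a used gate $W$ and $v\in W$, let $Y_W(v)$ be the total value of the sets that contain $v$ but not all of $W$. Some $v_W\in W$ has $Y_W(v_W)\le0$. This is clear if $|W|=1$. Otherwise the maximal such sets split $W$ into at least two parts, and an inner edge $uv$ between two parts gives $Y_W(u)+Y_W(v)\le0$.

Replace each used gate $W$ by an inner perfect matching of $W-v_W$. We get a matching $\mu$ of the same cost. Call $B\in\mathcal L$ *sealed* if no edge of $\mu$ leaves $B$, and $v_W\in B$ implies $W\subseteq B$. A sealed set has a cover costing as much as the edges of $\mu$ inside it, so these edges cost at least $y[B]$.

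Sum this inequality over the maximal sealed sets. Add the constraints of the other edges of $\mu$, and the inequalities $Y_W(v_W)\le0$ for nodes $v_W$ outside sealed sets. Every set is counted at least once, and every singleton exactly once. Hence $y[U]\le c(\mu)$. ◀

Suppose $V\Gamma$ has a cover. Run Edmonds' primal–dual algorithm for minimum-cost perfect matching [20, Ch. 26], starting with very negative values on singletons. In each *phase*, grow one alternating tree from an exposed, unsaturated maximal set. Stop the phase in either of two events:

- A tight edge joins an even set of the tree to another exposed maximal set. Then augment.
- An even set of the tree is saturated. Then shift the matching along the tree so that this set becomes exposed.

Only even sets have increasing $y[B]$, and a new blossom satisfies its constraint by Lemma 14. So we always have a dual. Lemma 14 also excludes an unbounded dual change, so each phase ends. The root then ceases to be exposed and unsaturated, and at most one other set enters or leaves the list of exposed sets.

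The usual blossom invariant holds:

**(3)** For $v\in B\in\mathcal L$, the set $B-v$ has a perfect matching of cost $y[B-v]$.

At termination all exposed sets are saturated. Their cheapest covers, the matched edges between maximal sets, and the matchings from (3) form a cover of cost $y[V\Gamma]$. It is cheapest by Lemma 14.

▶ **Lemma 15.** *Every saturated set $B$ in this process has a cheapest cover with exactly one gate.*

**Proof.** We begin with an inequality. Take a gate $W$ with its inner edges and any additional edges of arbitrary costs. Let $g(s)$ be the minimum cost of a perfect matching of $W-s$. Then every perfect matching $\mu$ of $W-T$, where $T\subseteq W$, satisfies
$$\sum_{s\in T}g(s)\le c(\mu).\tag{4}$$
To see this, run the process on this graph with $W$ as the only gate. The only odd set that has a cover is $W$, so the process ends with $W\in\mathcal L$ and $y[W]=0$. By (3) and Lemma 14,
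$$\sum_{s\in T}g(s)\le-\sum_{s\in T}\sum_{B'\ni s}y_{B'}\le y[W-T]\le c(\mu).$$

Now let $N$ be a cheapest cover of $B$ with fewest gates. Their number is odd; suppose it is at least three. Pick a node $v$ in a used gate. By (3) and Lemma 14, some perfect matching $\mu$ of $B-v$ has cost $\pi(B-v)$.

The symmetric difference of $\mu$ and the edges of $N$ consists of cycles and of paths that pair up the nodes of used gates other than $v$. For such a path or cycle $P$, put $\delta(P):=c(P\cap\mu)-c(P\cap N)$. Cycles have $\delta\ge0$ because $N$ is cheapest.

Regard a path with both ends in one gate as an additional edge of that gate, of cost $\delta(P)$. This defines $g$ on all used gates. Let the remaining paths $P$ have ends $s_P,t_P$. There is at least one such path, because gates have odd size. Summing (4) over the used gates gives
$$g(v)+\sum_P\bigl(\delta(P)+g(s_P)+g(t_P)\bigr)\le c(\mu)-c(N).$$
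The set $B-v$ has a cover of cost $c(N)+g(v)$, so $g(v)\ge c(\mu)-c(N)$. Hence some term of the sum is non-positive. Exchange along its path $P$, and rematch its two gates as prescribed by $g(s_P)$ and $g(t_P)$. The new cover costs no more and has fewer gates, a contradiction. ◀

### 4.2 Proof of Theorem 13

By parity, a cover uses a gate exactly when none of its non-inner edges meets that gate. Slightly decrease the costs of non-inner edges in $M$, and slightly increase those of the other non-inner edges. Then every cheapest cover of $V\Gamma-a-b$ uses the same gates as $M$. For a small enough perturbation, cheapest covers of $V\Gamma$ are also cheapest for the original costs.

Run the process on $\Gamma-a-b$, and choose one-gate covers of the exposed sets by Lemma 15. Then add $a$ and $b$ as exposed singletons with very negative values. At most two more phases finish the process on $\Gamma$. Each adds or removes at most one saturated exposed set, and hence at most one gate. ◀

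## 5 Packings of Paths and Suns

### 5.1 Schemes

Let $\mathcal G$ be of type (iii). An *end* of an edge set is a node of degree one in it. An edge is *isolated* if both its nodes are ends.

▶ **Definition 16.** A *scheme* is a pair $(F,\mathcal A)$, where $F\subseteq EG$ has degrees at most two and $\mathcal A$ is a set of disjoint copies in $G$ of cores of suns from $\mathcal G$. All nodes of these cores must be ends of $F$. Such ends are *marked*, and the other ends are *plain*. Every isolated edge must have exactly one marked end. The *weight* of the scheme is the weight of the nodes covered by $F$.

A packing gives a scheme: keep its paths and the pendant edges of its suns. To *dissolve* a core $W$ at $v$ means to remove $W$ from $\mathcal A$ and add a perfect matching of $W-v$ to $F$. Each of the following operations produces a scheme with the same covered nodes and more edges:

(a) Add an edge between two plain ends.

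(b) Dissolve a core $W$ at a node that is not on an isolated edge.

(c) Add an edge $vu\notin F$ from a node $v$ of a core $W$ to an end $u\notin VW$. Dissolve $W$ at $v$. If $u$ is marked, also dissolve its core at $u$.

A scheme is *simple* if no operation applies. A simple scheme consists of allowed suns, cycles, and paths with at least three nodes. The cycles and paths split into copies of $P_3,P_4,P_5$. So it suffices to find a scheme of maximum weight.

For a scheme $M$, write $F_M$, $\mathcal A_M$, and $S_M$ for its edges, cores, and plain ends. A *flip* of schemes $M,N$ is an edge $uv\in F_M\cap F_N$ with $u\in S_M$ and $v\in S_N$.

▶ **Theorem 17.** *Let $M$ be a simple scheme of maximum weight among those not covering a node $v_0$. Then some maximum-weight scheme $N$ has the following properties: $S_N$ is independent in $G$, $|\mathcal A_M\triangle\mathcal A_N|\le2$, and all but at most 18 nodes of $S_M\triangle S_N$ lie on flips.*

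We first derive the algorithm from this statement.

### 5.2 Algorithm

▶ **Theorem 18.** *For families of type (iii), the problem is solvable in strongly polynomial time.*

**Proof.** Insert the nodes of $G$ one at a time, maintaining a simple optimal scheme $M$.

After an insertion, enumerate all sets $\mathcal A$ of disjoint cores with $|\mathcal A\triangle\mathcal A_M|\le2$. Let $Z$ be the set of their nodes. Also enumerate all sets $I$, disjoint from $Z$, with $|I\triangle S_M|\le2k+54$. There are $n^{O(k)}$ choices.

Give a node $v$ the *bonus* $\max(w(v),0)$ if an edge of $F_M$ joins it to $I\cap S_M$, and bonus zero otherwise. Consider edge sets $F$ that have degree one on $I\cup Z$, degree zero or two elsewhere, and no edge inside $I$ or inside $Z$. Maximize the weight of the covered nodes plus the bonuses of the uncovered nodes. Representing an uncovered node by a loop turns this into a maximum-weight $f$-factor problem, which is strongly polynomial [20, Ch. 33].

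Every such $(F,\mathcal A)$ is a scheme. Attach each uncovered node with positive bonus to one of its $F_M$-neighbors in $I\cap S_M$. These neighbors are distinct plain ends. We obtain a scheme whose weight equals the objective value.

It remains to show that some choice reaches the weight of the scheme $N$ from Theorem 17. Call a flip $uv$, with $u\in S_M$, *regular* if $u$ has a second edge $uz\in F_N$ with $z\notin S_N$. For an irregular flip, either $u$ lies in one of at most two new cores, or $z$ is one of the 18 exceptional nodes. So there are at most $k+18$ irregular flips.

Delete the regular flips from $F_N$, and let $I$ be the resulting set of plain ends. Then $|I\triangle S_M|\le18+2(k+18)$. No remaining edge lies inside $I$, by regularity and the independence of $S_M$ and $S_N$. The bonuses pay for the nodes that became uncovered. Thus the best scheme found is optimal, and operations (a)–(c) make it simple. ◀

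Theorems 3, 12, and 18 together give Theorem 2.

### 5.3 Proof of Theorem 17

Define
$$d(N):=2|\mathcal A_M\triangle\mathcal A_N|+|S_M\triangle S_N|.$$
Among maximum-weight schemes, choose $N$ with minimum $d(N)$ and then maximum $|F_N|$. We may assume that $N$ covers $v_0$, since otherwise $M$ is optimal.

Call a core *private* if it lies in $\mathcal A_M\triangle\mathcal A_N$. Operation (a) on $N$ does not increase $d$, because $S_M$ is independent. Neither do (b) and (c) when $W$ is private. So none of these applies to $N$. Hence the following holds for $M$ and, with the roles exchanged, for $N$.

**(5)** The set $S_M$ is independent. Each node $v$ of a private core of $M$ lies on an isolated edge $vv'$ of $F_M$, and $v'$ is the only end of $M$ outside this core that is adjacent to $v$ in $G$.

We split the difference of $M$ and $N$ into trails that can be exchanged separately. This is in the spirit of decompositions for triangle-free 2-matchings [15, 19]. An isolated edge resembles a triangle through an extra node joined to all ends. That node has unbounded degree, however, and we must also handle cores.

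**Pairings.** The *elements* of a scheme are its edges, a *loop* at each uncovered node, and a *stub* (half-edge) at each end. A stub is plain or is marked by its core. Thus a scheme has two incidences at each node.

Set aside the elements common to $M$ and $N$. At each node $v$, pair the remaining incidences of $M$ with those of $N$. When there is a choice, follow these rules and their versions with $M$ and $N$ exchanged.

- **R1.** If $v$ is marked in both schemes, pair the stubs. If it is marked in one and plain in the other, pair each stub with an edge.
- **R2.** If $v$ is marked in $M$ and has two edges in $N$, pair its stub with the edge leaving $v$. Here each path and cycle of $F_N$ is given a fixed direction.
- **R3.** If $v\in S_N$ has two edges in $M$, pair its stub with an edge leading to $S_M$, if there is one.

**Ties.** A *fork of $M$* is a three-node path component of $F_M$ that has no edge in $F_N$, whose two *tips* lie in $S_M$, and whose *center* lies in $S_N$. Forks of $N$ are defined symmetrically.

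*Tie* together the plain stubs at the two nodes of each flip, and those at the two tips of each fork. By (5), none of these stubs is common. Each is in at most one tie, determined by its edge in its own scheme. A non-common plain stub that is not tied is *free*.

**Trails.** Pairings and ties link the non-common elements into *trails*. A trail is closed or ends in two stubs, each marked or free. A *selection* chooses, for each trail, either its $M$-elements or its $N$-elements. The chosen elements and the common elements are *present*. Of two paired incidences, exactly one is present.

The *gates* are the private cores and the free stubs. A gate is *on* if all its stubs are present, and *off* otherwise. Each gate has opposite states in $M$ and $N$. A selection is *admissible* if, in each private core that is off, the nodes at which the core's stubs are present have a perfect matching within the core.

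**Claim A.** *Every admissible selection yields a scheme $N'$ that covers exactly the nodes without a present loop. If some gate has the same state as in $M$, then $d(N')<d(N)$.*

We need three observations.

*First, suppose two stubs are present at a node $v$.* By R1, $v$ is marked in one scheme, say $M$, and plain in the other, and its edges in the two schemes differ. By (5), its edge in $N$ does not lead to $S_M$. So its plain stub is free. Moreover, two such nodes of the same core are nonadjacent, because $S_N$ is independent.

*Second, no present edge $uv$ has present marked stubs at both nodes.* Suppose it does. By symmetry let $uv\in F_N$. The two stubs cannot both belong to $N$, so say the one at $u$ belongs to a private core $W$ of $M$.

**Case I:** The stub at $v$ belongs to $M$. Then $uv\notin F_M$, and $v\in VW$ by (5). If one of $u,v$ is marked in $N$, the other lies in $S_N$ by (5). So either one of them lies in $S_N$, or both have two edges in $N$. By R1 or R2, or because the pairing is forced, $uv$ is paired with one of the two stubs. This is a contradiction.

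**Case II:** The stub at $v$ belongs to a private core of $N$. Then $u\in S_N$. If $uv\notin F_M$, rule R1 pairs $uv$ with the marked stub at $u$. Otherwise $v\in S_M$ and the edge is a flip. Then all four stubs at $u$ and $v$ lie on one trail, so the two marked ones cannot both be present.

*Third, a present edge $uv$ with present plain stubs at both nodes belongs to a fork.* By (5), we may assume $u\in S_M\setminus S_N$ and $v\in S_N\setminus S_M$. The edge is not common, since otherwise the stubs would be tied. By symmetry let it belong to $M$. It is not paired with the plain stub at $v$. By R1 and R3, $v$ must have a second edge in $M$, which is not common and also leads to $S_M$. So $v$ is the center of a fork.

We now modify the set of present edges in two steps.

*Step 1.* In each private core that is off, add the matching provided by admissibility. If a private core $W$ is on and has a node with two present stubs, pick one such node $v$ and a neighbor $v'$ in $W$. Add $vv'$ and a perfect matching of $W-v'$, and discard $W$. Retain the common cores and all other cores that are on.

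By the first two observations, the added edges are new and not isolated, and all degrees are at most two. The plain ends are now the nodes with a present plain stub, except the picked nodes $v$. The only remaining violations are isolated fork edges with two plain ends.

*Step 2.* For each such edge, draw an arrow from the center of its fork to the other tip. That tip is a plain end, because the two tip stubs are tied. The arrows have distinct tails and distinct heads, and each joins $S_M\setminus S_N$ with $S_N\setminus S_M$. They therefore form directed paths and even cycles, and contain a matching that covers all tails. Adding this matching gives a scheme $N'$.

To compare distances, first evaluate $d$ using the present plain stubs, the common cores, and the private cores that are on. The value is at most $d(N)$, minus 2 for each private core and 1 for each free stub in its $M$-state. Discarding a core of $N$ in Step 1 lowers the value. Discarding a core of $M$ raises it by $2-1=1$, and that core had contributed a saving of 2. Step 2 leaves the value unchanged. This proves Claim A.

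**Claim B.** *There are at most two gates.*

Build an instance $\Gamma$ of Section 4. Its gates are disjoint copies of the private cores and one singleton for each free stub. Represent a closed trail by a 6-cycle. Represent any other trail by a path between the nodes corresponding to its end stubs. The path has five edges if both stubs belong to the same scheme, and six otherwise.

A cover uses either the odd-numbered or the even-numbered edges of each such path or cycle. Identify these choices with the two states of the trail, so that a path covers its end node exactly when the corresponding stub is absent. On one edge used in the $N$-state, put a cost equal to the weight lost by changing the trail from $M$ to $N$. This loss is determined by the loops on the trail. All other costs are zero.

Covers now represent precisely the admissible selections, and a gate is used exactly when it is on. On the trail containing the loop at $v_0$, choose an edge $ab$ that is used in the $M$-state and has neither end in a gate. By Claim A and the optimality of $M$, its cover is cheapest among those containing $ab$.

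Theorem 13 gives a cheapest cover in which at most two gates differ from their $M$-state. The resulting scheme $N'$ weighs at least as much as $N$. If there were three or more gates, Claim A would give $d(N')<d(N)$. This proves Claim B.

**Claim C.** *There are at most eight forks.*

The stub at a fork center $p$ is free unless $p$ is a tip of another fork. In that case, call the center of the other fork the *parent* of $p$. Call $p$ *internal* if some tip of its fork is itself a center. Let $e(p)$ consist of $p$ and its parent, if any.

Suppose $e(p)$ and $e(p')$ are disjoint for two internal centers. Choose a center $x$ with parent $p$, and make three changes:

- Pair the stub at $p$ with the edge $px$.
- If $p$ has a parent $g$, pair the stub at $g$ with the edge to its other tip.
- Untie the two tips of the fork centered at $x$.

Make the same changes for $p'$. They are compatible and respect R3.

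Claim A remains valid, with one adjustment in Step 2. If an edge of the fork at $x$ is isolated with two plain ends, then $px$ is absent. Hence the stub at $p$ is present and $p$ is a plain end. Draw the arrow from $x$ to $p$ instead, and treat $p'$ likewise. No arrow goes from $g$ to $p$, since that would require the stub at $g$ and the edge paired with it to be present together. So the heads are still distinct.

Claim B therefore holds for the modified trails as well. But they have at least four free stubs, a contradiction.

Thus the sets $e(p)$ of internal centers intersect pairwise. They are nodes or edges of a bipartite graph, so they have a common node. A node lies in at most three of them, so there are at most three internal centers. At most two centers have no parent, by Claim B. Hence there are at most $2+2\cdot3=8$ centers, which proves Claim C.

Finally, each node of $S_M\triangle S_N$ lies on a flip, carries a free stub, or is a tip of a fork. The last two kinds account for at most $2+16=18$ nodes. Claim B also gives $|\mathcal A_M\triangle\mathcal A_N|\le2$, and $S_N$ is independent by (5). ◀

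## References

1. Strongly polynomial combinatorial reductions for weighted general factors and valuated jump system intersection. Preprint, arXiv:2612.45404.
2. E. Anshelevich and A. Karagiozova. Terminal backup, 3D matching, and covering cubic graphs. *SIAM J. Comput.*, 40, 2011.
3. M. Babenko and A. Gusakov. New exact and approximation algorithms for the star packing problem in undirected graphs. In *Proc. STACS*, pages 519–530, 2011.
4. G. Cornuéjols. General factors of graphs. *J. Combin. Theory Ser. B*, 45, 1988.
5. G. Cornuéjols, D. Hartvigsen, and W. Pulleyblank. Packing subgraphs in a graph. *Oper. Res. Lett.*, 1:139–143, 1982.
6. S. Dudycz and K. Paluch. Optimal general matchings. arXiv:1706.07418.
7. T. Feder. Fanout limitations on constraint systems. *Theoret. Comput. Sci.*, 255, 2001.
8. D. Hartvigsen, P. Hell, and J. Szabó. The $k$-piece packing problem. *J. Graph Theory*, 52, 2006.
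9. P. Hell and D. Kirkpatrick. Packings by cliques and by finite families of graphs. *Discrete Math.*, 49, 1984.
10. P. Hell and D. Kirkpatrick. Packings by complete bipartite graphs. *SIAM J. Algebraic Discrete Methods*, 7:199–209, 1986.
11. M. Janata. Matroids induced by packing subgraphs. *SIAM J. Discrete Math.*, 18, 2005.
12. A. Kaneko. A necessary and sufficient condition for the existence of a path factor every component of which is a path of length at least two. *J. Combin. Theory Ser. B*, 88, 2003.
13. R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.
14. D. Kirkpatrick and P. Hell. On the complexity of general graph factor problems. *SIAM J. Comput.*, 12, 1983.
15. Y. Kobayashi and T. Noguchi. Validating a PTAS for triangle-free 2-matching via a simple decomposition theorem. In *Proc. SOSA*, 2025.
16. M. Loebl and S. Poljak. On matroids induced by packing subgraphs. *J. Combin. Theory Ser. B*, 44:338–354, 1988.
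17. M. Loebl and S. Poljak. Efficient subgraph packing. *J. Combin. Theory Ser. B*, 59, 1993.
18. L. Lovász and M. D. Plummer. *Matching Theory.* North-Holland, 1986.
19. T. Mömke. Weighted triangle-free 2-matchings. arXiv:2612.28292, 2026.
20. A. Schrijver. *Combinatorial Optimization.* Springer, 2003.
21. S. Shao and S. Živný. Real-weighted general factors on subcubic graphs. arXiv:2301.11761.
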